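\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dI}{\Delta_{\rm m}I}
\newcommand{\dt}{\Delta t_{\rm m}}
\newcommand{\Dm}{D_{\rm m}}
\newcommand{\hk}{{\rm hk}}

\begin{document}

\title{Optimal information bounds for overdamped feedback engines and their breakdown with inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedback controller switches the potential of an overdamped Brownian system, at regular times, among $M$ fixed shapes. In the time-periodic state, the extracted work is known to be bounded by the mutual information gained at a control update. We subtract from this bound the relative entropy between the joint system--controller distributions after and before the update. For smooth positive distributions on a periodic domain, no bound depending only on these two distributions does better. The new inequality allows for an external force, measurement errors, delay and memory. It gives the sharp limit $w_Mk_BT$ to the mean work per cycle, where $w_Me^{w_M}=(M-1)/e$; for binary control this is $0.2785\,k_BT$, instead of $k_BT\ln2$. We also find optimal bounds for the exponential moments of order $0<s<1$ of the extracted work, over any number of cycles. Inertia lifts the limit: underdamped harmonic engines with sufficiently many degrees of freedom, and feedback on positions and velocities, come arbitrarily close to $k_BT\ln M$.
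\end{abstract}

\maketitle

Feedback makes it possible to draw work from a single heat bath. In a typical experiment, a Brownian particle is observed periodically, its potential is changed suddenly according to the outcome, and it then evolves until the next observation~\cite{toyabe,paneru,RBP}. The second law for such engines contains an information term, whose form depends on the description chosen for the controller~\cite{SU10,parrondo}.

Descriptions that retain the history of the control lead to the transfer entropy~\cite{cao,SU12} or, with the help of a reverse process, to the unavailable information~\cite{ashida,potts}. Ruiz-Pino and Prados~\cite{RP} retained only the current control value. For overdamped systems and memoryless controllers, they showed that the mean work done on the system per cycle satisfies
\begin{equation}\label{eq:old}
\beta\av W\ge\Sigma^\hk-\dI\ge-\dI .
\end{equation}
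Here $\dI$ is the jump of the system--controller mutual information at an update, and $\Sigma^\hk$ is the housekeeping entropy production. They also proved that Eq.~\eqref{eq:old} improves on the transfer entropy bound. With Bellon, they later extended the bound $-\dI$ to underdamped motion and tested it experimentally~\cite{RBP}.

These works leave open whether $-\dI$ is the best bound that follows from the distributions used to compute it. They also leave open whether an engine with $M$ potentials can approach the Szilard value $k_BT\ln M$ per cycle, which Eq.~\eqref{eq:old} permits.

This Letter answers both questions. For overdamped motion, we identify the optimal bound, the largest mean work per cycle, and the optimal bounds for exponential moments of the work. With inertia, we show that the Szilard value can be approached. Our starting point is the half-interval argument that Shiraishi and Saito devised for relaxation under detailed balance, without feedback~\cite{SS}. Result~1 below applies their argument to feedback. Results~2--4 rest on an exact realisation theorem, a norm inequality for tilted propagators, and an explicit inertial construction.

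\textit{General framework--}
The system state $x$ belongs to $\mathbb R^d$ or to a $d$-dimensional torus, and obeys
\begin{equation}\label{eq:langevin}
\gamma\dot x=F(x,c)+\sqrt{2\gamma T}\,\xi,\qquad F=-\partial_xV(x,c)+f .
\end{equation}
Here $\xi$ is unit white noise, $T=\beta^{-1}$, $k_B=1$, and $f$ is a constant force. The potentials are locally Lipschitz. At fixed $c$, the motion is assumed to be non-explosive and to have a normalisable steady state.

At time $t_n=n\dt$, the controller chooses $c_n\in\{1,\dots,M\}$, with $M\ge2$, and holds it until $t_{n+1}$. We only require it to be \emph{causal}: given the trajectory up to $t_n$ and $c_0,\dots,c_n$, the next piece of trajectory has the law of Eq.~\eqref{eq:langevin} with $c=c_n$, started at $x_n=x(t_n)$. Errors, delay and memory are thus allowed. A controller is \emph{memoryless} if $c_n$ is drawn from a fixed distribution $\Theta(c|x_n)$, as in Ref.~\cite{RP}.

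The heat absorbed along a path is $Q=-\int F\circ dx$. For $0\le s\le1$ and $g\ge0$, define the tilted propagator over \emph{half} a period,
\begin{equation}
(L_s^cg)(x)=\av{e^{s\beta Q}\,g\big(x(\dt/2)\big)}_{x(0)=x,\;c}.
\end{equation}
The propagator over a full period is $(L^c_s)^2$. We use two properties:
\begin{subequations}
\begin{align}
\int dx\,\phi\,L^c_sg&=\int dx\,g\,L^c_{1-s}\phi,\label{eq:sym}\\
L^c_s(\phi^s)&\le(L^c_1\phi)^s .\label{eq:jensen}
\end{align}
\end{subequations}
The second is Jensen's inequality. The first is the fluctuation symmetry of Refs.~\cite{kurchan,LS}. To check it, unwrap the motion to $\mathbb R^d$. Then $Q$ is the increment of $\tilde V=V-f\cdot x$, and the transition density times $e^{-\beta\tilde V}$ at the starting point is symmetric in the two endpoints. By Eq.~\eqref{eq:sym}, $L^c_1$ is the adjoint of $L^c_0$, so it is the Fokker--Planck (FP) evolution of densities.

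\textit{Thermodynamic balance--}
Consider a time-periodic state in which mean energies, mean heats and Shannon entropies are finite. Let $P^\pm(x,c)$ be the joint distributions at $t_n^\pm$. They have the same marginal $P(x)$, because an update does not move the particle. They also have the same marginal $P(c)$, because the FP evolution at fixed $c$ carries $P^+$ into $P^-$. In terms of conditional entropies,
\begin{equation}\label{eq:dI}
\dI=S^-_{x|c}-S^+_{x|c}=S^-_{c|x}-S^+_{c|x}.
\end{equation}

Let $\Sigma_1$ and $\Sigma_2$ be the entropy productions in the two halves of a period. Each is the increment of $S_{x|c}$ minus $\beta$ times the mean heat in that half. Each is at least its housekeeping part, $\Sigma_i\ge\Sigma_i^\hk\ge0$~\cite{VdBE}, and $\Sigma^\hk=\Sigma_1^\hk+\Sigma_2^\hk$. The total work per cycle, done by the switches and by $f$, is $\av W=-\av Q$. Therefore
\begin{equation}\label{eq:balance}
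\beta\av W=\Sigma_1+\Sigma_2-\dI .
\end{equation}
This is the balance of Ref.~\cite{RP}. The derivation shows that it holds for every causal controller.

\textit{Bounds for the work--}
The correction to Eq.~\eqref{eq:old} is the relative entropy across an update,
\begin{equation}
\Dm=\sum_c\int dx\,P^+(x,c)\ln\frac{P^+(x,c)}{P^-(x,c)} .
\end{equation}

\textbf{Result 1.} \emph{In the periodic state of the overdamped dynamics, for any $f$, any $\dt$ and any causal controller,}
\begin{subequations}
\begin{align}
\beta\av W&\ge\max\{\Dm,\Sigma_1^\hk\}+\Sigma_2^\hk-\dI\label{eq:mainhk}\\
&\ge\Dm-\dI.\label{eq:main}
\end{align}
\end{subequations}
Equation~\eqref{eq:mainhk} implies both inequalities in Eq.~\eqref{eq:old}. Moreover, $\Dm>0$ whenever $\dI\ne0$. Hence Eq.~\eqref{eq:main} is strictly tighter than $-\dI$ for every engine that extracts work.

For the proof we follow Ref.~\cite{SS}, observing that Eq.~\eqref{eq:sym} can replace detailed balance. Fix $c$, and let $p^+$, $p^*$ and $p^-$ be the densities of $x$ given $c$ at the start, middle and end of the period. Since $L_1^cp^*=p^-$, Jensen's inequality over the first half gives
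\begin{equation}
\av{\beta Q+\ln p^*\big(x(\dt/2)\big)}_{x(0)=x,\;c}\le\ln p^-(x).
\end{equation}
Subtract both sides from $\ln p^+(x)$ and average over $P^+(x,c)$. This yields $\Sigma_1\ge\Dm$, and Eq.~\eqref{eq:balance} completes the proof. The argument also covers countably many control values.

Since $P^+$ and $P^-$ share both marginals, the bound can be written as
\begin{align}
\Dm-\dI&=\sum_c\int dx\,(P^--P^+)\ln P^-(c|x)\nonumber\\
&=\sum_c\int dx\,(P^--P^+)\ln P^-(x|c).\label{eq:linear}
\end{align}
For $f=0$, the work is
\begin{equation}\label{eq:work}
\av W=\sum_c\int dx\,(P^+-P^-)\,V(x,c).
\end{equation}
Thus, for $f=0$ and complete relaxation, $P^-(x|c)\propto e^{-\beta V(x,c)}$, Eq.~\eqref{eq:main} is an equality at every level of measurement error. The next result shows that the bound cannot be improved without further data.

\textbf{Result 2.} \emph{Let $P^\pm(x,c)$ be any smooth, strictly positive distributions on a torus, with equal $x$-marginals and equal $c$-marginals. For every sufficiently large $\dt$, there is an overdamped engine with $f=0$ and a memoryless controller whose periodic state has exactly these distributions, and}
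\begin{equation}\label{eq:opt}
\beta\av W=\Dm-\dI+O(e^{-\kappa\dt}),\qquad\kappa>0 .
\end{equation}
On such pairs, any function of $(P^+,P^-)$ that bounds $\beta\av W$ from below for all engines is therefore at most $\Dm-\dI$. No continuity of that function is needed. The proof is in the End Matter.

We now draw two consequences of Result~1. The first uses only the value of $\dI$. For probability vectors $\theta$ and $\nu$ on $M$ points, with Shannon entropy $H$ and relative entropy $D$, let
\begin{equation}\label{eq:RW}
\mathcal R(\Delta)=\min\{D(\theta\|\nu):H(\nu)-H(\theta)=\Delta\}.
\end{equation}
Reeb and Wolf proved that $\mathcal R$ is convex on $[-\ln M,\ln M]$, finite in the interior, and at least $\Delta^2/(3\ln^2M)$; see Theorems 1 and 2 of Ref.~\cite{RW}. Take $\theta=P^+(\cdot|x)$ and $\nu=P^-(\cdot|x)$, and average over $x$. Convexity gives $\Dm\ge\mathcal R(\dI)$, so
\begin{equation}\label{eq:tradeoff}
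-\beta\av W\le\dI-\mathcal R(\dI)\le\dI-\frac{(\dI)^2}{3\ln^2M}.
\end{equation}
As $\mathcal R(\ln M)=\ln M$, the largest possible information gain is incompatible with work extraction.

For the second consequence, draw $x$ from $P(x)$ and then draw $c^\pm$ independently from $P^\pm(c|x)$. Let $q$ be the probability that $c^+\ne c^-$. For a memoryless controller, $q$ is just the fraction of updates that change the control value. The inequalities of Fano~\cite{CT} and Jensen give, respectively,
\begin{gather*}
S^-_{c|x}\le-q\ln\frac q{M-1}-(1-q)\ln(1-q),\\
\sum_c\int dx\,P^+(x,c)\ln P^-(c|x)\le\ln(1-q).
\end{gather*}
By Eq.~\eqref{eq:linear}, the two left-hand sides add up to $\dI-\Dm$. Therefore
\begin{equation}\label{eq:ceiling}
-\beta\av W\le qE_q\le w_M,\qquad E_q=\ln\frac{(M-1)(1-q)}q ,
\end{equation}
where $w_M$ is the positive solution of
\begin{equation}
w_Me^{w_M}=(M-1)/e .
\end{equation}
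Indeed, $qE_q$ is concave, and its derivative $E_q-1/(1-q)$ vanishes at $q/(1-q)=w_M$, where $qE_q=w_M$.

For $M=2$, $qE_q$ is the familiar output of a two-level engine that relaxes fully after a perfect measurement; see Ref.~\cite{um} for such models. Equation~\eqref{eq:ceiling} says that its maximum, $w_2\simeq0.2785$, cannot be exceeded by any choice of the two potentials, dimension, force, sampling time or causal controller. This is about $40\%$ of $\ln2$. In addition, a memoryless binary controller that switches at half of its updates, or more often, extracts no work.

\textit{Work fluctuations--}
We now drop periodicity and consider $k$ cycles, starting from an arbitrary density $p_0(x)$. For any probability density $\rho$, let
\begin{equation}
\sigma_k=\ln\frac{p_0(x_0)}{\rho(x_k)}-\beta Q_k ,
\end{equation}
where $Q_k$ is the total absorbed heat. Suppose the potential is $V(x,1)$ before $t_0$ and is restored at $t_k$, and take $p_0=\rho\propto e^{-\beta V(x,1)}$. Then $\sigma_k=\beta W_k$, with $W_k$ the total work.

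Limited accuracy is described by a probability vector $\theta_1\ge\dots\ge\theta_M$. A controller has \emph{accuracy at most $\theta$} if, given the past trajectory and controls, any $j$ values of $c_n$ have total probability at most $\theta_1+\dots+\theta_j$. Every controller qualifies with $\theta=(1,0,\dots,0)$. A memoryless binary controller with $\epsilon\le\Theta\le1-\epsilon$ qualifies with $\theta=(1-\epsilon,\epsilon)$.

\textbf{Result 3.} \emph{For overdamped dynamics, any causal controller of accuracy at most $\theta$, any $k\ge1$ and $0<s<1$,}
\begin{subequations}\label{eq:mgf}
\begin{gather}
\av{e^{-s\sigma_k}}\le\lambda_\theta(s)^k,\\
\lambda_\theta(s)=\max_\nu\Big(\sum_j\theta_j\nu_j^s\Big)\Big(\sum_j\nu_j^{1-s}\Big),
\end{gather}
\end{subequations}
\emph{where $\nu$ runs over probability vectors. For each $\theta$, $k$ and $s$, no smaller constant is valid for all engines and all $p_0,\rho$.}

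We prove the inequality here, and its sharpness in the next section. Write $\|g\|=(\int dx\,g^{1/s})^s$, and take $g\ge0$ with $\|g\|<\infty$. Define
\begin{equation}
\mu_c=(L^c_sg)^{1/s},\qquad\phi_c=L_1^c\mu_c .
\end{equation}
These functions are integrable, because Eq.~\eqref{eq:jensen} gives $\mu_c\le L_1^c(g^{1/s})$. The same equation gives
\begin{equation}\label{eq:dom}
(L^c_s)^2g=L_s^c(\mu_c^s)\le\phi_c^s .
\end{equation}
Next we use conservation of probability, Eq.~\eqref{eq:sym}, and Eq.~\eqref{eq:jensen} with exponent $1-s$:
\begin{align}
\int dx\,\phi_c&=\int dx\,\mu_c^{1-s}L^c_sg=\int dx\,g\,L^c_{1-s}(\mu_c^{1-s})\nonumber\\
&\le\int dx\,g\,\phi_c^{1-s}.\label{eq:mass}
\end{align}
With $\pi_c=\phi_c/\!\int\phi_c$, these two equations imply $(L^c_s)^2g\le\pi_c^s\int g\,\pi_c^{1-s}$. In words, the driven finite-time propagator, acting on $g$, is dominated by complete relaxation in the potential $-T\ln\pi_c$.

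At each $x$, order the values $\phi_c(x)$ as $\phi_{(1)}\ge\dots\ge\phi_{(M)}$, and put $\mathcal Gg=\sum_j\theta_j\phi_{(j)}^s$. Let $Z=\sum_c\int\phi_c$. If $Z=0$, then $\mathcal Gg=0$; otherwise let $\nu_j=\int\phi_{(j)}/Z$. Summing Eq.~\eqref{eq:mass} over $c$ and applying H\"older's inequality to each $\phi_{(j)}$, we get
\[
Z\le\|g\|\,Z^{1-s}\sum_j\nu_j^{1-s}.
\]
Minkowski's inequality then yields
\begin{equation}\label{eq:norm}
\|\mathcal Gg\|\le Z^s\sum_j\theta_j\nu_j^s\le\lambda_\theta(s)\|g\| .
\end{equation}

Now condition on the past just before $c_n$ is chosen, and let $Q$ be the heat in the next period. By Eq.~\eqref{eq:dom}, the accuracy assumption and summation by parts, the conditional mean of $e^{s\beta Q}g(x_{n+1})$ is at most $(\mathcal Gg)(x_n)$. Iterating backwards from $g=\rho^s$, which has unit norm,
\[
\av{e^{-s\sigma_k}}\le\int dx\,p_0^{1-s}\,\mathcal G^k(\rho^s)\le\|\mathcal G^k(\rho^s)\|\le\lambda_\theta(s)^k .
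\]
This proves Eq.~\eqref{eq:mgf}.

For unrestricted controllers, $\theta=(1,0,\dots,0)$, concavity lets us take $\nu_2=\dots=\nu_M=q/(M-1)$. The constant becomes
\begin{equation}\label{eq:lambda}
\lambda(s)=1+\max_q\,q\,(e^{sE_q}-1),\qquad\lambda(\tfrac12)=\frac{1+\sqrt M}2 .
\end{equation}
For comparison, the efficacy relation of Sagawa and Ueda~\cite{SU10,SU12} gives $\av{e^{-\sigma_k}}\le M^k$, and hence the constant $M^s$. One has $\lambda(s)<M^s$, since $\nu_1^s\le1$ and $\sum_j\nu_j^{1-s}\le M^s$ cannot both be equalities.

The maximum in Eq.~\eqref{eq:lambda} lies at $E_q\ge0$, and $q\le(M-1)e^{-E_q}$. Taylor's formula therefore gives $\lambda(s)\le1+sw_M+O(s^2)$ as $s\to0$. By Markov's inequality,
\begin{equation}
{\rm Prob}(-\sigma_k\ge kw)\le\exp\Big\{-k\sup_{0<s<1}[sw-\ln\lambda(s)]\Big\}.
\end{equation}
The rate is positive for every $w>w_M$, and it depends only on $w$ and $M$.

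\textit{Application to a model information engine--}
One family of engines shows that these bounds are sharp. Cut a ring of unit length into $M$ equal arcs, and let $i(x)$ label the arc containing $x$. For strictly positive probability vectors $\theta$ and $\nu$, with indices modulo $M$, set
\begin{equation}\label{eq:ring}
P^+(x,c)=\theta_{c-i(x)},\qquad P^-(x,c)=\nu_{c-i(x)} .
\end{equation}
All the marginals are uniform, and they remain so if both distributions are convolved in $x$ with a narrow smooth kernel. Result~2 applies to the smoothed pair. Let $\dt\to\infty$, and then remove the smoothing. Bounded convergence gives
\begin{align}
\dI&\to H(\nu)-H(\theta),\qquad q\to1-\sum_j\theta_j\nu_j,\nonumber\\
-\beta\av W&\to H(\nu)-H(\theta)-D(\theta\|\nu).
\end{align}
Vectors with zero entries are reached by mixing both $\theta$ and $\nu$ with the same vanishing proportion of the uniform vector.

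Choosing a minimiser of Eq.~\eqref{eq:RW}, we approach the first bound in Eq.~\eqref{eq:tradeoff} at every $\dI\in(-\ln M,\ln M)$. Choosing $\theta=(1,0,\dots,0)$ and $\nu_2=\dots=\nu_M=q/(M-1)$, we approach the first bound in Eq.~\eqref{eq:ceiling} at every $q\in(0,1)$. In particular, $w_MT$ is exactly the supremum of the mean work extracted per cycle.

For Result~3, take $\Theta(c|x)=\theta_{c-i(x)}$, $f=0$, $p_0=\rho=1$, and a smoothed version of $\beta V(x,c)=-\ln\nu_{c-i(x)}$ with $\nu>0$. Take the same two limits at fixed $k$. The indices $j_n=c_n-i(x_n)$ and $l_n=c_n-i(x_{n+1})$ become mutually independent, with laws $\theta$ and $\nu$. The heat stays bounded, and in the limit $-\sigma_k=\sum_{n<k}\ln(\nu_{j_n}/\nu_{l_n})$. Thus
\[
\av{e^{-s\sigma_k}}\to\Big(\sum_j\theta_j\nu_j^s\Big)^k\Big(\sum_j\nu_j^{1-s}\Big)^k,
\]
whose supremum over $\nu$ is $\lambda_\theta(s)^k$.

\textit{Work and inertia--}
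For underdamped motion, time reversal flips the velocity $v$, and Eq.~\eqref{eq:sym} no longer holds as written. The bound $-\beta\av W\le\dI\le\ln M$ survives, with $(x,v)$ in place of $x$~\cite{RBP}. Both of its inequalities can be approached at once.

\textbf{Result 4.} \emph{For every $M\ge2$ and $\varepsilon>0$, there are a dimension $d$, a friction $\gamma>0$, a period $\dt$, $M$ confining harmonic potentials on $\mathbb R^d$ and a memoryless controller $\Theta(c|x,v)$ such that the underdamped dynamics with $f=0$ has a periodic state with}
\begin{equation}\label{eq:inertia}
-\beta\av W>\ln M-\varepsilon .
\end{equation}
Since $w_M<\ln M$, and Eq.~\eqref{eq:ceiling} was deduced from Eq.~\eqref{eq:main} without using the dynamics again, Eq.~\eqref{eq:main} fails in general with inertia.

The construction is given in the End Matter. During one period, each trap permutes the amplitudes of many weakly damped modes and displaces one combination of them. Different control sequences act on orthogonal combinations. The controller can then select the most favourable branch of a tree of independent thermal amplitudes.

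\textit{Discussion--}
Over engines that switch periodically among $M$ fixed potentials, the supremum of the mean work per cycle is $w_MT$ for overdamped motion and $T\ln M$ for underdamped motion. The overdamped loss arises because the second half of each period repeats the first. Related costs of time-symmetric or otherwise constrained driving are known~\cite{riechers,KW}, as is the benefit of momentum in computation~\cite{ray}.

The bound $\Dm-\dI$ requires the same two histograms as $-\dI$. For memoryless controllers, Eq.~\eqref{eq:ceiling} requires only a count of switches. The optimality in Result~2 concerns bounds that depend on $P^\pm$ alone. Bounds with more input can be tighter at finite $\dt$. Examples are those from optimal transport, which use $\gamma$ and $\dt$~\cite{NI}, and the unavailable information bound, which uses the reverse dynamics~\cite{ashida,potts,RP}. We claim no general ordering with these.

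The number $M$ counts potentials, not measurement outcomes. Equation~\eqref{eq:ceiling} with $M=2$ therefore does not cover a one-bit sensor that commands a larger family of traps. Also, our inertial engines have very large $d$ and need velocity measurements. We have not determined the optimum for a single inertial coordinate, as in the experiment of Ref.~\cite{RBP}.

\begin{center}\textbf{End Matter}\end{center}

\textit{Engines with prescribed distributions--}
We prove Result~2, in units with $T=\gamma=1$. Fix $c$ and write $p^\pm=P^\pm(\cdot|c)$. We seek a potential $-\ln\pi$ that carries $p^+$ exactly into $p^-$ in time $\dt$. Let $\mathcal B$ be the set of normalised densities with
\[
\|\pi-p^-\|_{C^{2,1/2}}\le\tfrac12\min p^- .
\]
This set is convex, and it is compact in $C^2$.

For $\pi\in\mathcal B$, write the FP solution starting from $p^+$ as $\pi u_t$. Then
\[
\partial_tu=\partial_x^2u+\partial_x\ln\pi\cdot\partial_xu,\qquad\int dx\,\pi u_t=1 .
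\]
The drifts are bounded in $C^1$, and the initial data $p^+/\pi$ are bounded, uniformly on $\mathcal B$. The transition density over unit time thus has a uniform positive lower bound~\cite{aronson}. By Doeblin's argument, the oscillation of $u_t$ contracts by a fixed factor per unit time, so $\|u_t-1\|_\infty\le Ce^{-\kappa t}$. The interior Schauder estimate~\cite{krylov} on $[t-1,t]$ upgrades this to
\begin{equation}\label{eq:decay}
\|\pi(u_t-1)\|_{C^{2,1/2}}\le C'e^{-\kappa t},\qquad t\ge1,
\end{equation}
with constants independent of $\pi\in\mathcal B$.

For large $\dt$, the map $\Psi(\pi)=p^--\pi(u_{\dt}-1)$ therefore sends $\mathcal B$ into itself. Convergence of $\pi$ in $C^2$ implies uniform convergence of the drift. By Girsanov's formula and Pinsker's inequality, it then implies $L^1$ convergence of $\pi u_{\dt}$. As the range of $\Psi$ lies in a compact subset of $C^2$, $\Psi$ is continuous in $C^2$. Schauder's fixed point theorem gives $\pi_c=\Psi(\pi_c)$, which means $\pi_cu_{\dt}=p^-$.

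Set $V(x,c)=-\ln\pi_c(x)$ and $\Theta(c|x)=P^+(c|x)$. The FP evolution takes $P^+$ to $P^-$, since their $c$-marginals agree. The update takes $P^-$ back to $P^+$, since their $x$-marginals agree. By Eq.~\eqref{eq:decay}, $V=-\ln P^-(x|c)+O(e^{-\kappa\dt})$ uniformly. Equations~\eqref{eq:linear} and \eqref{eq:work} now give Eq.~\eqref{eq:opt}.

\textit{Inertial harmonic engine--}
We prove Result~4. With $T$, the mass and $\dt$ equal to one, the dynamics is
\[
\dot x=v,\qquad\dot v=-\partial_xV-\gamma v+\sqrt{2\gamma}\,\xi .
\]
Fix an integer $N\ge3$ and a multiple $G$ of $N$, and set
\[
\gamma=G^{-2/3},\qquad r=e^{-\gamma/2},\qquad a=\sqrt{2\ln M}.
\]
Below, $O(\cdot)$ and $o(1)$ refer to $G\to\infty$ at fixed $M$ and $N$, uniformly in time. Note that $(1-r)\sqrt G\to0$, and that $r^G$ decays faster than any power of $G$.

(i) \emph{The traps.} Let $\Lambda$ be the set of reduced words of length at most $R=G+2N$ in the free group with generators $\alpha_1,\dots,\alpha_M$. Put $d=|\Lambda|$, so that $\ln d=O(G)$. We work in $\mathbb C^\Lambda\simeq\mathbb R^{2d}$, with basis vectors $e_h$. A dot denotes the real part of the Hermitian product.

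For a given $c$, each word is uniquely $\alpha_c^jh$, where $h$ does not begin with $\alpha_c^{\pm1}$ and $|j|\le R-|h|$. Let $U_c$ be the permutation matrix that raises $j$ by one, cyclically in this range. Then $U_ce_h=e_{\alpha_ch}$ for every word with $|h|<R$.

Let $\mathcal T$ conjugate all coefficients and replace every letter by its inverse, keeping the order. It is an antiunitary involution, and $\mathcal TU_c\mathcal T=U_c^{-1}$. It therefore preserves each eigenspace of $U_c$, so $U_c=e^{iA_c}$ with a Hermitian $A_c\ge0$ that commutes with $\mathcal T$. The vectors fixed by $\mathcal T$ form a space $\mathcal E\simeq\mathbb R^d$, with $\mathbb C^\Lambda=\mathcal E\oplus i\mathcal E$. On $\mathcal E$, $A_c$ is a real symmetric matrix. For $x,v\in\mathcal E$ and a frequency $\omega\in2\pi\mathbb N$, define
\begin{align}
V(x,c)&=\tfrac12\big|(\omega+A_c)(x-b_c/\omega)\big|^2,\nonumber\\
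b_c&=\frac a{\sqrt2}\sum_{|j|\le N}e_{\alpha_c^j}\in\mathcal E .
\end{align}

In the variable $z=\omega x+iv$, one period with $c=c_n$ gives
\begin{equation}\label{eq:exact}
z_{n+1}=b_c+B_c(z_n-b_c)+C_c\zeta_n .
\end{equation}
Here the $\zeta_n$ are independent standard Gaussian vectors in $\mathbb R^{2d}$, and $C_c$ is the square root of the noise covariance. Each normal mode is a damped oscillator whose natural frequency is $\omega$ plus an eigenvalue of $A_c$. Hence $B_c\to rU_c^{-1}$ as $\omega\to\infty$. The equilibrium covariance tends to the identity, and it is preserved by Eq.~\eqref{eq:exact}, so $C_c\to\sqrt{1-r^2}$. Steps (ii)--(v) concern the limiting recursion
\begin{equation}\label{eq:limit}
z_{n+1}=b_c+rU_c^{-1}(z_n-b_c)+\sqrt{1-r^2}\,\zeta_n,\quad z_0=0,
\end{equation}
whose energy is $\frac12|z-b_c|^2$.

(ii) \emph{Orthogonal directions.} We have
\[
b_c-U_cb_c=au_c,\qquad u_c=\big(e_{\alpha_c^{-N}}-e_{\alpha_c^{N+1}}\big)/\sqrt2,
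\]
and $u_c\cdot b_c=a/2$. For a control string $y=y_1\cdots y_j$, write $u_y=U_{y_1}\cdots U_{y_{j-1}}u_{y_j}$, and define $b_y$ in the same way. Call $y$ admissible if $j\le G+N$ and no value occurs $N$ times in a row.

The vectors $u_y$ of admissible strings are orthonormal, because their supports are disjoint. To see this, put $c=y_j$ and $h=\alpha_{y_1}\cdots\alpha_{y_{j-1}}$. The support of $u_y$ consists of $h\alpha_c^{N+1}$ and $h\alpha_c^{-N}$. The first is a positive word, and it determines $y$. The second reduces to a positive word followed by a negative power of $\alpha_c$, and it also determines $y$.

The words in the support of $b_y$ have exponent sum within $N$ of $j-1$. Thus $b_y\cdot b_{y'}=0$ when the lengths of $y$ and $y'$ differ by more than $2N$.

(iii) \emph{An auxiliary control sequence.} Split $z_n=\eta_n+\chi_n$, where $\eta_0=\chi_0=0$ and
\begin{align*}
\eta_{n+1}&=rU_c^{-1}\eta_n+\sqrt{1-r^2}\,\zeta_n,\\
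\chi_{n+1}&=U_c^{-1}\big[r\chi_n-au_c+(1-r)b_c\big].
\end{align*}
A block is a string $y'$ of length $N$ that starts with $1$ and ends with $2$. Whenever $n$ is a multiple of $N$, choose as the next $N$ controls the block that maximises
\begin{equation}\label{eq:rule}
\sum_{j=1}^Nu_{y'_1\cdots y'_j}\cdot\eta_n ,
\end{equation}
breaking ties in a fixed order. This rule follows the idea of tree coding~\cite{jelinek}. Every stretch of at most $G+N$ controls is admissible, and $c_n$ depends only on $\zeta_0,\dots,\zeta_{n-1}$.

Starting at any time $n_0$, write $y_i=c_{n_0+i-1}$. Pass to the co-moving variables $\hat\eta_i=U_{y_1}\cdots U_{y_i}\eta_{n_0+i}$, and likewise $\hat\chi_i$. They obey
\begin{subequations}
\begin{align}
\hat\eta_i&=r\hat\eta_{i-1}+\sqrt{1-r^2}\,\hat\zeta_i,\label{eq:eta}\\
\hat\chi_i&=r\hat\chi_{i-1}-au_{y_1\cdots y_i}+(1-r)b_{y_1\cdots y_i}.\label{eq:chi}
\end{align}
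\end{subequations}
Each $\hat\zeta_i$ is a new noise vector, permuted by a matrix fixed by the earlier noises. The $\hat\zeta_i$ are therefore independent standard Gaussians, independent also of the past before $n_0$. Taking $n_0=0$ shows that $\eta_n$ is a coordinate permutation of a centred Gaussian vector with variances at most one. Consequently,
\begin{equation}\label{eq:max}
\av{\max_h|e_h\cdot\eta_n|}\le\sqrt{2\ln(2d)}=O(\sqrt G).
\end{equation}

(iv) \emph{The heat.} The heat absorbed in period $n$ is the change of energy at fixed $c=c_n$,
\[
\tfrac12|z_{n+1}|^2-\tfrac12|z_n|^2+b_c\cdot(z_n-z_{n+1}).
\]
Since $r<1$, the second moments of $z_n$ are bounded in time, so the first two terms drop out of the time average. By Eq.~\eqref{eq:limit}, the mean of the last term is
\begin{equation}\label{eq:heat}
a\av{u_c\cdot z_n}-\frac{a^2}2+(1-r)\av{U_cb_c\cdot(z_n-b_c)}.
\end{equation}

For $n\ge G$, take $n_0=n-G$ and solve Eq.~\eqref{eq:chi} for $\hat\chi_G$. There are three contributions. The initial term has norm at most $2r^G|b_c|/(1-r)=o(1)$. The $b$ terms split into $2N+1$ sums of orthogonal vectors, so their total norm is at most $(2N+1)|b_c|(1-r)/\sqrt{1-r^2}=o(1)$. The $u$ terms have norm at most $a/\sqrt{1-r^2}$, and they are orthogonal to $u_{y_1\cdots y_Gc_n}$. It follows that
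\[
u_{c_n}\cdot\chi_n=o(1),\qquad(1-r)|\chi_n|=o(1).
\]
The vector $U_cb_c$ has $2N+1$ nonzero entries, all equal to $a/\sqrt2$. Using Eq.~\eqref{eq:max} for the part involving $\eta_n$, expression~\eqref{eq:heat} reduces to
\begin{equation}\label{eq:heat2}
a\av{u_{c_n}\cdot\eta_n}-a^2/2+o(1).
\end{equation}

(v) \emph{The gain in a block.} Let $n\ge G$ be a multiple of $N$, take $n_0=n-G$, and condition on the past before $n_0$. Fix a string $y$ made of $G/N$ blocks. By Eqs.~\eqref{eq:rule} and \eqref{eq:eta}, the event that the controls from $n_0$ to $n-1$ spell $y$ depends only on the projections of the $\hat\zeta_i$ on vectors $u_{y''}$, with $y''$ admissible and of length at most $G$.

On this event, for every nonempty prefix $y'$ of a block,
\[
u_{y'}\cdot\eta_n=u_{yy'}\cdot\hat\eta_G=\sqrt{1-r^{2G}}\,Y_{y'}+r^Gu_{yy'}\cdot\eta_{n_0},
\]
where $Y_{y'}$ collects the noise terms. By (ii), the $u_{yy'}$ are orthonormal and orthogonal to all those $u_{y''}$. The $Y_{y'}$ are thus independent standard Gaussians, also conditionally on the event. By Eq.~\eqref{eq:max}, the last term is $o(1)$ in mean absolute value.

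Within the selected block $y'$, the mean of $u_{y'_j}\cdot\eta_{n+j-1}$, given the past at $n$, is $r^{j-1}u_{y'_1\cdots y'_j}\cdot\eta_n$. Since $r^N\to1$ and the number of blocks is fixed,
\[
\sum_{j=0}^{N-1}\av{u_{c_{n+j}}\cdot\eta_{n+j}}=\av{\max_{y'}\sum_{j=1}^NY_{y'_1\cdots y'_j}}+o(1).
\]

Let $\mathcal M_\ell$ be the expected maximum of the sums along the branches of an $M$-ary tree of depth $\ell$, with independent standard Gaussian edge weights. The classical result for branching random walks is $\mathcal M_\ell/\ell\to\sqrt{2\ln M}=a$~\cite{brw}. The expected maximum above is at least $\mathcal M_{N-2}$: optimise only the $N-2$ middle terms, and the first and last terms then have mean zero. By Eq.~\eqref{eq:heat2}, the lower limit of the time-averaged mean heat is at least
\[
a\,\mathcal M_{N-2}/N-a^2/2-o(1).
\]
The first two terms tend to $a^2/2=\ln M$ as $N\to\infty$. We fix $N$, and then $G$, so that the whole expression exceeds $\ln M-\varepsilon/2$.

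(vi) \emph{Finite frequency and memoryless control.} Drive the exact recursion~\eqref{eq:exact}, from $z_0=0$, with the same $\zeta_n$ and $c_n$. For large $\omega$, the operator norm of every $B_c$ is at most $(1+r)/2<1$, so all moments of $z_n$ are bounded in time. The difference from the solution of Eq.~\eqref{eq:limit} obeys a contracting recursion. Its source tends to zero in mean square as $\omega\to\infty$, uniformly in $n$, and hence so does the difference. The mean heat given $(z_n,c_n)$ is a quadratic polynomial in $z_n$ whose coefficients converge. For some finite $\omega$, the lower limit of the time-averaged mean heat therefore exceeds $\ln M-\varepsilon$.

It remains to remove the memory, which we do by a standard device of Markov decision theory~\cite{DS}. Average the laws of $(z_n,c_n)$ over $0\le n<k$. By the moment bounds, these averages have a weak limit point $P^+$ as $k\to\infty$, and the mean heat converges along the same subsequence. The Gaussian transition kernel is continuous, and shifting the time window by one step changes the averaged law by at most $1/k$ in total variation. Thus one period of evolution from $P^+$ reproduces its $z$-marginal.

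The memoryless controller $\Theta(c|z)=P^+(c|z)$ then has $P^+$ as a periodic state. In that state $-\av W=\av Q>\ln M-\varepsilon$, which proves Eq.~\eqref{eq:inertia}.

\end{document}
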